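# Finite-Sample Validity of Randomized Prior Ensembles, with and without Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized prior ensembles are a common way to attach uncertainty estimates to neural networks, in regression and in instrumental variable (IV) regression. Their coverage is understood when the model is linear in its parameters or stays in the kernel regime. We show that linearity can be replaced by a single symmetry: negating the labels negates the fit, in distribution. Ordinary gradient training has this property, and any algorithm acquires it from a coin flip. With Gaussian process anchors and unconfounded Gaussian noise, the ensemble quantiles have at least nominal coverage under the prior. They also satisfy the sharp frequentist guarantee of Gaussian process regression over RKHS balls. In both senses the conjugate model is the worst case. For arbitrary priors the error probability at most doubles. Under confounding, we show that the dual IV quasi-posterior can have vanishing coverage, and we repair the ensemble with two changes. Any two-sample IV estimator then yields finite-sample frequentist bounds for convex functionals of a fixed structural function, and confidence balls in any norm. This requires no identification, instrument strength or first-stage accuracy. The size of the sets is governed by the estimator's own risk.

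## 1 Introduction

IV regression estimates a causal relation $f_0$ from confounded data, and flexible learners such as neural networks are now widely used for it (Hartford et al., 2017; Dikkala et al., 2020; Xu et al., 2021). Their accuracy is hard to assess. Held-out prediction error rewards the confounded regression function, and the instrument may carry little information about $f_0$.

Wang, Zhou, Ren and Zhu (2021), henceforth WZRZ, addressed this with a Gaussian process (GP) quasi-posterior. They sample from it by extending the randomized prior method of Osband et al. (2018). Each ensemble member starts from a random function, its *anchor*, and fits a correction to perturbed residuals. With neural networks the method had good coverage in their experiments. Their theory leaves two gaps. The algorithm is justified only if the networks remain in the kernel regime, and the finite-sample analysis holds only if there is no confounding.

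The first gap is shared by the wider literature, which justifies these ensembles by showing that they sample a posterior (He et al., 2020; Zanger et al., 2026). A network that learns features, or is stopped early, has no reason to do so.

In this work we prove coverage directly, for every learner that commutes in distribution with a change of sign of the labels. The learner need not be linear, stable, convergent or accurate. All coverage bounds hold at every sample size.

1. **Gaussian anchors (Theorem 1).** Without confounding, the ensemble has both the average-case and the worst-case coverage guarantee of exact GP regression, with the same constants. For example, the range of 39 members contains $f_0(x)$ with probability at least 95% under the prior, at any network width.
2. **Arbitrary anchors (Theorem 2).** For any prior, the average-case error probability at most doubles. The factor two cannot be improved.
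3. **Arbitrary confounding (Theorem 4).** The original procedure can fail under confounding (Proposition 3). We give the learner a separate first-stage sample, and replace the Gaussian label noise by random rounding. The ensemble then gives frequentist confidence bounds and confidence balls for every $f_0$ in an RKHS ball, whatever the joint law of treatment and instrument.

The proofs rest on one observation. The error of a member is an odd function of the difference between the truth and its anchor. Averaging over a Gaussian anchor makes tail probabilities Lipschitz on the probit scale, and isoperimetry then gives sharp constants. Under confounding the oddness is lost, and we recover it by coupling the data with a ghost sample.

Section 2 introduces the setting. Section 3 treats unconfounded data and Section 4 treats confounding. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendix.

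## 2 Notations and Setup

### 2.1 Notations

The observations are $(x_i,y_i,z_i)$ for $i\le n$, where $x_i$ and $z_i$ lie in Polish spaces $\mathcal X$ and $\mathcal Z$. We write $X,Y,Z$ for the corresponding vectors, and $f(X)=(f(x_i))_{i\le n}$. The standard normal distribution function is $\Phi$, and $t_\alpha=\Phi^{-1}(1-\alpha)$.

Functions live in a separable Banach space $\mathcal F$ that embeds continuously into the bounded continuous functions on $\mathcal X$. Examples are $C([0,1]^d)$ and $C^k([0,1]^d)$. We use three kinds of functionals on $\mathcal F$:

- $\ell$ is any continuous linear functional.
- $\|\cdot\|$ is any continuous seminorm, such as an $L_2$ norm or the sup norm $\|\cdot\|_\infty$.
- $\Psi$ is any real Borel quasi-convex functional. Examples are $\pm\ell(f)$, $\max_x f(x)$, and $\|f-f_1\|$ for a fixed $f_1$.

The prior $\Pi$ is a Borel probability measure on $\mathcal F$. Except in Theorem 2 it is a centered Gaussian measure, with reproducing kernel Hilbert space (RKHS) $\mathcal H$.

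### 2.2 Instrumental Variable Regression

Write $u_i=y_i-f_0(x_i)$ and $U=(u_i)_{i\le n}$. The IV model requires
$$
\mathbb E(y-f_0(x)\mid z)=0, \tag{1}
$$
and lets $u$ depend on $x$ in any way. We write $(Ef)(z)=\mathbb E(f(x)\mid z)$. Ordinary regression is the case $z=x$.

### 2.3 Randomized Prior Ensembles

A *learner* $\mathcal A$ is a Markov kernel that turns a label vector $r\in\mathbb R^n$ into a random function $\mathcal A(r)\in\mathcal F$. For now it may depend on $(X,Z)$ in any way. An ensemble member is
$$
f^*=f'+\mathcal A\big(Y-f'(X)+\xi\big),\qquad f'\sim\Pi,\quad \xi\sim\mathcal N(0,\lambda I). \tag{2}
$$
The anchor $f'$, the perturbation $\xi$ and the learner's internal randomness are independent, and are drawn afresh for each member. Let $Q$ be the law of a member given the data, with quantiles
$$
q_\gamma(\Psi)=\inf\{a:\ Q(\Psi(f)\le a)\ge\gamma\}.
$$
A finite ensemble $f^*_1,\dots,f^*_J$ is an i.i.d. sample from $Q$.

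Assumption 1 is the symmetry that replaces linearity. Any learner can be made to satisfy it at no computational cost, by using $\varepsilon\mathcal A(\varepsilon r)$ with a fair random sign $\varepsilon$.

**Assumption 1.** For every $r$, $\mathcal A(-r)$ and $-\mathcal A(r)$ have the same law.

**Example (dual IV with neural networks).** Let $F(\cdot;\theta)$ and $G(\cdot;\phi)$ be networks with linear output layers, initialized at $\theta_0$ and $\phi_0$. Put
$$
a_\theta=F(\cdot;\theta)-F(\cdot;\theta_0),\qquad g_\phi=G(\cdot;\phi)-G(\cdot;\phi_0)+g',
$$
where $g'$ is a centered GP whose kernel is a multiple of the tangent kernel at $\phi_0$. WZRZ (Section 6.2) run stochastic gradient descent-ascent on
$$
\sum_{i=1}^n\Big((a_\theta(x_i)-r_i)g_\phi(z_i)-\frac{g_\phi(z_i)^2}{2}\Big)-\frac\nu2\|\phi-\phi_0\|_2^2+\frac\lambda2\|\theta-\theta_0\|_2^2. \tag{3}
$$
This is (2) with $\mathcal A(r)=a_\theta$. They draw $f'$ from the tangent kernel at each member's own initialization. We use one common kernel, for instance the tangent kernel of a fixed reference network.

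Negate $r$, $g'$ and the output layers in $\theta,\theta_0,\phi,\phi_0$. This negates $a_\theta$ and $g_\phi$, and leaves (3) and the tangent kernels unchanged. Gradient steps and Adam steps commute with sign changes of coordinates. So if the output layers are initialized symmetrically given the other layers, Assumption 1 holds for every width, depth, step size and number of steps. The same argument applies to least squares training of a single network.

## 3 Coverage beyond the Kernel Regime

This section follows the non-asymptotic setting of WZRZ (Section 5), where the noise is unconfounded. All probabilities are conditional on $(X,Z)$.

### 3.1 Gaussian Anchors

Assumption 2 asks that the injected noise dominate the true noise. It covers $U\sim\mathcal N(0,\Sigma)$ for any unknown $\Sigma\preceq\lambda I$.

**Assumption 2.** We have $\lambda>0$. Given $(X,Z)$, $U=\tau(\zeta)$, where $\zeta\sim\mathcal N(0,I_n)$ and the map $\tau$ is odd and $\sqrt\lambda$-Lipschitz in the Euclidean norm.

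Theorem 1 is our first main result. Part (i) averages over the prior, and part (ii) concerns a fixed $f_0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1/2)$.*

*(i) If $f_0\sim\Pi$ is independent of $(X,Z,\zeta)$, then for every $\ell$,*
$$
\mathbb P\big(\ell(f_0)\le q_{1-\alpha}(\ell)\big)\ge1-\alpha .
$$
*For $1\le k\le (J+1)/2$, the value $\ell(f_0)$ lies between the $k$-th smallest and the $k$-th largest of $\ell(f_1^*),\dots,\ell(f_J^*)$ with probability at least $1-2k/(J+1)$.*

*(ii) If $f_0$ is fixed and $\|f_0\|_{\mathcal H}\le B$, then for every $\Psi$,*
$$
\mathbb P\big(\Psi(f_0)\le q_\gamma(\Psi)\big)\ge 1-\alpha,\qquad \gamma=\Phi\Big(\sqrt{B^2+t_\alpha^2}\Big).
$$

*For every $\alpha$ and $B>0$, each bound is attained in some problem where $Q$ is the exact GP regression posterior.*

The proof is in Appendix B.1. The rank bound in (i) is the one that exact posterior samples satisfy. Hence leaving the kernel regime, or failing to converge, may cost precision but cannot push coverage below the guarantee for the conjugate model.

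### 3.2 Arbitrary Anchors

Osband et al. (2018) use randomly initialized networks as anchors, and these are not Gaussian. Neither are sparse or compositional priors, for which nonlinear learners are most useful. The next result covers all of them.

**Theorem 2.** *Let $\Pi$ be arbitrary and $\lambda\ge0$. Let $f_0\sim\Pi$ and $U\sim\mathcal N(0,\lambda I)$ be independent of each other and of $(X,Z)$. Under Assumption 1, the following hold for $\alpha\in(0,1)$.*

*(i) $\mathbb P(\ell(f_0)\le q_{1-\alpha}(\ell))\ge 1-2\alpha$.*

*(ii) With probability at least $1-4\alpha$, every $c\in\mathcal F$ satisfies $\|c-f_0\|\le 3\,q_{1-\alpha}(\|\cdot-c\|)$.*

*(iii) If $\mathbb E\,\ell(f^*-f_0)^2<\infty$, then $\mathbb E\big(\int\ell\,dQ-\ell(f_0)\big)^2\le\mathbb E\operatorname{Var}_Q\ell$.*

*The constant 2 in (i) and the constant 3 in (ii) cannot be lowered.*

The proof is in Appendix B.2. Part (iii) extends to nonlinear learners the average-case comparison of error and variance in WZRZ. The sharpness of (i) shows that Theorem 1 (i) fails for general priors.

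## 4 Frequentist Coverage under Confounding

### 4.1 Failure of the Unmodified Procedure

The quasi-posterior of WZRZ has density with respect to $\Pi$ proportional to
$$
\exp\Big(-\frac1{2\lambda}(f(X)-Y)^\top L\,(f(X)-Y)\Big),\qquad L=K_{zz}(K_{zz}+\nu I)^{-1},
$$
where $K_{zz}$ is the Gram matrix of a kernel $k_z$. One might hope that it stays near the prior when the instrument is uninformative. Instead it can concentrate on the confounded regression.

**Proposition 3.** *Let $x$ be uniform on $\{-1,1\}$ and independent of $z$. Let $y=\theta_0x+u$ with $u=x$, so that (1) holds, and let the data be i.i.d. Let $\Pi$ be the law of $x\mapsto\theta x$ with $\theta\sim\mathcal N(0,1)$. Suppose $\lambda=1$, $\nu/n\to0$, and $k_z$ is bounded and continuous with infinitely many positive eigenvalues under the law of $z$.*

*Then for every $\theta_0$, the quasi-posterior mean of $\theta$ tends to $\theta_0+1$ and its variance tends to $0$, in probability.*

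The proof is in Appendix C.1. This is the classical many-instrument bias (Bekker, 1994). It does not contradict the asymptotic results of WZRZ, which assume identification. It does show that Theorem 1 has no confounded analogue unless the algorithm is changed.

### 4.2 Rounded Ensembles

We make two changes. The first is that the learner does not see the treatments $X$ belonging to its labels. It may use $Z$, and any independent data. Kernel IV (Singh et al., 2019), DeepIV and deep feature IV already work this way, with a separate first-stage sample. In (3), it suffices to estimate the term $\sum_i a_\theta(x_i)g_\phi(z_i)$ from such a sample.

The second change is to replace $\xi$ by random rounding. Fix $M>0$, and put
$$
s=5M,\qquad \pi_M=\Pi(\|f\|_\infty\le M)>0 .
$$
For $r\in\mathbb R^n$, let $\operatorname{rd}(r)$ have independent coordinates in $\{-s,s\}$, where the $i$-th has mean $r_i$ clipped to $[-s,s]$. A member is now
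$$
f^*=f'+\mathcal A\big(\operatorname{rd}(Y-f'(X))\big),\qquad f'\sim\Pi. \tag{4}
$$
For the rest of this section, $Q$ is the law of (4) given the data.

Neither change can simply be dropped. Without the first, the learner could be least squares regression on $X$. Without the second, take constant functions, let $\mathcal A$ be the sample median, and let $u$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $f^*-f_0$ converges to the median of $u+\xi_1$, which is not zero.

Assumption 3 collects what we need. Part (ii) is the bounded residual condition that WZRZ also use. Under (1) we have $m=0$, and part (iii) reduces to $\|f_0\|_{\mathcal H}\le B$. The extra term allows slightly invalid instruments. It also allows $f_0$ to be an approximation of a structural function outside $\mathcal H$.

**Assumption 3.** Conditionally on $Z$ and on the learner:

(i) The pairs $(x_i,y_i)$ are independent, with laws $P(dx,dy\mid z_i)$.

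(ii) $|u_i|\le M$ for all $i$.

(iii) $\|f_0\|_{\mathcal H}+2\|m\|_2/s\le B$, where $m_i=\mathbb E(u_i\mid z_i)$.

Theorem 4 is our second main result. The function $f_0$ is fixed, and the prior is used only to randomize the algorithm.

**Theorem 4.** *Let Assumptions 1 and 3 hold. For $\alpha\in(0,1)$ put*
$$
\gamma=\gamma(\alpha)=\Phi\big(B+t_{\pi_M\alpha}\big).
$$

*(i) For every $\Psi$,*
$$
\mathbb P\big(\Psi(f_0)\le q_\gamma(\Psi)\big)\ge1-2\alpha .
$$

*(ii) For every continuous seminorm, with probability at least $1-4\alpha$,*
$$
\|c-f_0\|\le 3\,q_\gamma(\|\cdot-c\|)\quad\text{simultaneously for all }c\in\mathcal F .
$$

The proof is in Appendix C.2. No condition is placed on the operator $E$. If the model is not identified, each $f_0$ that satisfies Assumption 3 is covered. The shift by $B$ is needed already for the learner $\mathcal A=0$, for which $Q=\Pi$.

Part (ii) lets the ensemble stand in for unconfounded validation data. Since it is simultaneous, $c$ may be any estimator computed from the same data, including one selected by minimizing the right side. With the sup norm it gives a uniform confidence band.

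The next corollary gives versions for finite ensembles. Part (ii) follows the convex hull idea of Kuchibhotla et al. (2024).

**Corollary 5.** *Let Assumptions 1 and 3 hold.*

*(i) For $J$ members trained on the same sample, and any estimator $\hat f$ computed from the data,*
$$
\mathbb P\Big(\Psi(f_0)>\max_j\Psi(f_j^*)\Big)\le2\alpha+\gamma(\alpha)^J,
$$
$$
\mathbb P\Big(\|\hat f-f_0\|>3\max_j\|f_j^*-\hat f\|\Big)\le4\alpha+\gamma(\alpha)^J .
$$

*(ii) If the members are trained on $J$ disjoint folds fixed in advance, then*
$$
\mathbb P\Big(\Psi(f_0)>\max_j\Psi(f_j^*)\Big)\le\gamma(1/2)^J .
$$

For example, with $B=1$ and $\pi_M\ge0.99$, eighteen folds give a 95% upper confidence bound.

### 4.3 Size of the Confidence Sets

The quality of the learner determines the size of the sets. Suppose that the data are i.i.d. and independent of the learner, and that (1) holds. For $\|h\|_\infty\le4M$, the labels $\operatorname{rd}((Eh)(Z))$ are the outcomes of an IV problem with structural function $h$. Define the average risk on these problems by
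$$
\mathcal R^2=\mathbb E\Big[\big\|\mathcal A\big(\operatorname{rd}((Eh)(Z))\big)-h\big\|^2\,\mathbf 1\{\|h\|_\infty\le4M\}\Big],\qquad h=f_0-f',\quad f'\sim\Pi .
$$

As a benchmark, let $k_\ell\ne0$ represent $\ell$ in $\mathcal H$, view $E$ as an operator from $\mathcal H$ to $L_2(P(dz))$, and put
$$
\omega_n^2=\langle k_\ell,(I+nE^*E)^{-1}k_\ell\rangle_{\mathcal H}.
$$
This is the posterior variance of $\ell(f)$ in the white noise inverse problem where $E$ is known.

**Proposition 6.** *In this setting, let Assumptions 1 and 3 hold.*

*(i) If $\Pi(\|f_0-f'\|_\infty>4M)\le(1-\gamma)/2$, then*
$$
\mathbb E\,q_\gamma(\|\cdot-f_0\|)^2\le \frac{2\mathcal R^2}{1-\gamma}.
$$

*(ii) For the seminorm $|\ell(\cdot)|$, some symmetric learner that knows the law of $(x,z)$ has $\mathcal R^2\le\max\{1+B^2,s^2\}\,\omega_n^2$.*

*(iii) Fix the law of $(x,z)$, $B>0$ and $\beta<1/2$. Suppose an interval covers $\ell(f_0)$ with probability at least $1-\beta$ whenever (1) and Assumption 3 hold. Then its worst-case expected length is at least $c_0\omega_n$, where $c_0>0$ depends only on $\beta,B,M,\Pi$.*

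The proof is in Appendix C.4. The condition in (i) holds once $M$ exceeds a constant that depends only on $\Pi,B,\alpha$.

By (i), the interval $[-q_\gamma(-\ell),q_\gamma(\ell)]$ has length $O_P(\mathcal R)$. Likewise, with probability at least $1-4\alpha$, the observable radius $\hat\rho=q_\gamma(\|\cdot-\hat f\|)$ of any estimator satisfies
$$
\tfrac13\|\hat f-f_0\|\le\hat\rho\le\|\hat f-f_0\|+O_P(\mathcal R).
$$
Parts (ii) and (iii) are standard modulus of continuity calculations (Donoho, 1994). They show that for linear functionals, anchoring and rounding cost only a constant factor.

## 5 Related Work

### 5.1 Randomized Prior Ensembles

Osband et al. (2018) show that the method samples the posterior in linear Gaussian models. Pearce et al. (2020) study anchored networks as approximate samplers. He et al. (2020), WZRZ and, most recently, Zanger et al. (2026) work in the kernel regime. Bardsley et al. (2014) correct nonlinear randomize-then-optimize samples using Jacobian weights.

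The closest result for general learners is due to Ciosek et al. (2020). They show that the error in fitting a prior network is on average at least the posterior variance. This bounds a measure of spread, but does not locate the truth relative to the ensemble. To our knowledge, Theorems 1 and 2 are the first coverage guarantees for these ensembles with general nonlinear learners. For kernel ridge regression, bounds like Theorem 1 (ii) are well known (e.g., Vakili et al., 2021).

### 5.2 Inference for Nonparametric IV

Asymptotic confidence bands exist for sieve estimators (Chen and Christensen, 2018; Chen et al., 2025) and for kernel IV (Lob et al., 2025). Kankanala (2025) proves asymptotic coverage for optimally weighted GP quasi-posteriors. Debiased inference allows generic learners, but needs convergence rates and identification conditions on the functional (Bennett et al., 2022; van der Laan et al., 2025). Test inversion is robust to identification failure (Anderson and Rubin, 1949; Santos, 2012), but requires a chosen family of moments and a search over the function class.

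Theorem 4 holds in finite samples, needs no identification or rates, and uses only calls to the learner. In return it needs a known bound $B$, and its constants are conservative.

### 5.3 Other Related Work

Wainwright (2025) bounds in-sample prediction error by refitting, for firmly non-expansive estimators under symmetric noise. Wang and Holmes (2024) build posteriors from algorithms that are nearly Bayes optimal.

Several of our tools are borrowed. Lemma 7 is the Neyman–Pearson bound behind randomized smoothing (Cohen et al., 2019). The count in Lemma 8 (a) is a continuous form of the tournament argument for the jackknife+ (Barber et al., 2021). Part (b) adds Mantel's theorem on triangle-free graphs. Rounding bounded observations to two values is a familiar device, used for example by Agrawal and Goyal (2012).

## 6 Conclusion

The coverage of randomized prior ensembles follows from sign symmetry and does not require the kernel regime. With a separate first-stage sample and rounded labels, the same symmetry gives frequentist inference under arbitrary confounding.

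Some limits remain. We do not claim that the constants in Theorem 4 are optimal, or that its balls attain minimax $L_2$ rates. We have not evaluated the rounded ensemble empirically. Adaptively collected data, as in reinforcement learning, are not covered.

## Appendix A. Auxiliary Results

### A.1 Gaussian Measures

Let $\mu$ be a centered Gaussian measure on a separable Banach space, and let $\mathbb B$ be the unit ball of its RKHS. We use the isoperimetric inequality of Borell (1975):

> If $A$ is Borel and $\mu(A)\ge1/2$, then $A+t\mathbb B$ has inner measure at least $\Phi(t)$ for every $t\ge0$.

For $R\in\mathbb R$ put $T_R(a)=\Phi(\Phi^{-1}(a)+R)$, with $T_R(0)=0$ and $T_R(1)=1$. These maps are increasing, and $T_R\circ T_{R'}=T_{R+R'}$. Since $T_R'(a)=\exp(-R\Phi^{-1}(a)-R^2/2)$, the map $T_R$ is convex for $R\le0$.

**Lemma 7.** *Let $k\in R\mathbb B$ with $R\ge0$. Let $\psi$ be Borel with values in $[0,1]$, and put $a=\int\psi\,d\mu$. Then*
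$$
T_{-R}(a)\le\int\psi(w+k)\,\mu(dw)\le T_R(a).
$$

*Proof.* We may assume that $k$ has norm exactly $R>0$. By the Cameron–Martin formula, the shifted measure has density $\exp(RN-R^2/2)$, where $N$ is standard normal under $\mu$. By the Neyman–Pearson lemma, among functions with mean $a$ the shifted integral is largest for $\mathbf 1\{N\ge-\Phi^{-1}(a)\}$. There it equals $T_R(a)$. Applying this to $1-\psi$ gives the lower bound. ∎

### A.2 Antisymmetric Kernels

Call a Borel set $S\subset\mathcal F$ *one-sided* if $S\cap(-S)=\emptyset$. By quasi-convexity,
$$
S_\Psi=\{e:\ \Psi(f_0+e)<\Psi(f_0)\}
$$
is one-sided. It does not depend on $f_0$ when $\Psi$ is linear. By the definition of the quantile,
$$
\Psi(f_0)>q_\gamma(\Psi)\quad\Longrightarrow\quad Q(f-f_0\in S_\Psi)\ge\gamma. \tag{5}
$$

Call a ball $\{e:\|e-c\|\le\rho\}$ *remote* if $\|c\|>3\rho$. Taking the center $c-f_0$ and the radius $q_\gamma(\|\cdot-c\|)$ gives
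$$
\|c-f_0\|>3q_\gamma(\|\cdot-c\|)\text{ for some }c\quad\Longrightarrow\quad Q(f-f_0\in V)\ge\gamma\text{ for some remote }V. \tag{6}
$$

**Lemma 8.** *Let $W,W'$ be i.i.d. with law $\sigma$. Let $K$ be a Markov kernel into $\mathcal F$ such that $K(w',w;V)=K(w,w';-V)$ for all Borel $V$. Put $K_w=\int K(w,w';\cdot)\,\sigma(dw')$.*

*(a) If $S$ is one-sided, then $\mathbb EK_W(S)\le1/2$ and $\mathbb P(K_W(S)\ge1-\alpha)\le2\alpha$.*

*(b) $\mathbb P(K_W(V)\ge1-\alpha\text{ for some remote }V)\le4\alpha$.*

*Proof.* If $V\cap(-V')=\emptyset$, antisymmetry gives
$$
K(w,w';V^c)+K(w',w;V'^c)\ge1. \tag{7}
$$

(a) Integrating (7) with $V=V'=S$ gives the first claim. For the second, let $A=\{w:K_w(S)\ge1-\alpha\}$ and $a=\sigma(A)$. By (7),
$$
\alpha a\ge\iint_{A\times A}K(w,w';S^c)\,d\sigma\,d\sigma\ge a^2/2 .
$$

(b) Let $A$ be the event in question and $a=\sigma(A)$. Every remote ball lies in a remote ball with rational radius and with center in a fixed countable dense set. So $A$ is measurable, and for $w\in A$ we can measurably choose a remote ball $V_w$ with $K_w(V_w)\ge1-\alpha$. Denote its center by $c_w$ and its radius by $\rho_w$.

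Join $w,w'\in A$ if $\|c_w+c_{w'}\|\le\rho_w+\rho_{w'}$. No three points, distinct or not, are pairwise joined. Otherwise, label them so that $\rho_1$ is the largest radius. The identity
$$
2c_1=(c_1+c_2)+(c_1+c_3)-(c_2+c_3)
$$
would give $\|c_1\|\le\rho_1+\rho_2+\rho_3\le3\rho_1$, which contradicts remoteness.

Let $d(w)$ be the measure of the set of points joined to $w$. Then $D=\int_Ad\,d\sigma$ is the measure of the set of joined ordered pairs. Joined points have no common neighbor, so they satisfy $d(w)+d(w')\le a$. Integrating over joined pairs gives $2\int_A d^2\,d\sigma\le aD$. By Cauchy–Schwarz, $D^2\le a\int_A d^2\,d\sigma$. Hence $D\le a^2/2$.

The set $\mathcal U$ of unjoined pairs in $A\times A$ is therefore symmetric, with measure at least $a^2/2$. On it, $V_w\cap(-V_{w'})=\emptyset$. By (7),
$$
\alpha a\ge\iint_{\mathcal U} K(w,w';V_w^c)\,d\sigma\,d\sigma\ge a^2/4. \qquad∎
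$$

## Appendix B. Proofs for Section 3

For $w=(h,v)\in\mathcal F\times\mathbb R^n$, let $e(w)=\mathcal A(h(X)+v)-h$. By Assumption 1, $e(-w)$ has the law of $-e(w)$. By (2),
$$
f^*-f_0=e\big((f_0,U)-(f',-\xi)\big). \tag{8}
$$

### B.1 Proof of Theorem 1

Let $\mu=\Pi\otimes\mathcal N(0,\lambda I)$. Its RKHS norm is given by $|(h,v)|^2=\|h\|_{\mathcal H}^2+\|v\|_2^2/\lambda$. For a one-sided set $S$, define
$$
\psi(w)=\mathbb P(e(w)\in S),\qquad p(w)=\int\psi(w+w')\,\mu(dw').
$$
By (8) and the symmetry of $\mu$, we have $Q(f-f_0\in S)=p(f_0,U)$. Since $S$ is one-sided, $\psi(w)+\psi(-w)\le1$. Therefore
$$
p(w)+p(-w)\le1. \tag{9}
$$
Lemma 7, applied to $\psi(w+\cdot)$, gives
$$
p(w)\le\tfrac12\ \text{ and }\ |k|\le R\quad\Longrightarrow\quad p(w+k)\le\Phi(R). \tag{10}
$$

**Step 1: part (ii).** Take $S=S_\Psi$ and $A=\{\zeta:\ p(0,\tau(\zeta))\le1/2\}$. By (9) and the oddness of $\tau$, the set $A\cup(-A)$ is all of $\mathbb R^n$. So $A$ has standard Gaussian measure at least $1/2$.

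Let $t\ge0$. By isoperimetry, with probability at least $\Phi(t)$ there is $\zeta_0\in A$ with $\|\zeta-\zeta_0\|_2\le t$. In that case
$$
|(f_0,\tau(\zeta))-(0,\tau(\zeta_0))|^2\le B^2+t^2 .
$$
By (10),
$$
\mathbb P\Big(p(f_0,U)>\Phi\big(\sqrt{B^2+t^2}\big)\Big)\le\Phi(-t).
$$
Letting $t\uparrow t_\alpha$ gives $\mathbb P(p(f_0,U)\ge\gamma)\le\alpha$. The claim follows from (5).

**Step 2: quantiles in part (i).** Take $S=\{e:\ell(e)<0\}$ and $A=\{(f,\zeta):\ p(f,\tau(\zeta))\le1/2\}$. By (9), $A$ has measure at least $1/2$ under $\Pi\otimes\mathcal N(0,I)$. A shift of $(f,\zeta)$ with RKHS norm at most $t$ moves $(f,\tau(\zeta))$ by at most $t$ in $|\cdot|$. Isoperimetry and (10) now give
$$
\mathbb P\big(p(f_0,U)>\Phi(t)\big)\le\Phi(-t),\qquad t\ge0. \tag{11}
$$
Let $t\uparrow t_\alpha$ and use (5).

**Step 3: ranks in part (i).** Put
$$
p_-=Q(\ell(f)<\ell(f_0)),\qquad p_+=Q(\ell(f)>\ell(f_0)),\qquad \bar p=\max\{p_-,p_+,1/2\}.
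$$
By (11) for $\pm\ell$, we have $\mathbb P(\bar p>a)\le2(1-a)$ for $a\in[1/2,1]$. So $\bar p$ is stochastically dominated by the uniform law on $[1/2,1]$.

Let $b(a)=\mathbb P(\mathrm{Bin}(J,a)\ge J-k+1)$. Then $b'(a)$ is a positive multiple of $a^{J-k}(1-a)^{k-1}$, and $\int_0^1b=k/(J+1)$. Since $J-k\ge k-1$, the function $b(a)+b(1-a)$ is nondecreasing on $[1/2,1]$. As $p_-+p_+\le1$, the failure probability is
$$
\mathbb E[b(p_-)+b(p_+)]\le\mathbb E[b(\bar p)+b(1-\bar p)]\le2\int_0^1b=\frac{2k}{J+1}.
$$

**Step 4: sharpness.** Take $n=\lambda=1$, $u\sim\mathcal N(0,1)$, constant functions with prior $\mathcal N(0,\kappa^2)$, and $\ell(f)=\Psi(f)=f$. For the learner $\mathcal A(r)=\kappa^2r/(1+\kappa^2)$, $Q$ is the exact posterior. It is continuous, so both bounds in (i) are equalities.

For (ii), take $\kappa=t_\alpha/B$ and $f_0=B\kappa$, which has RKHS norm $B$. The difference between $f_0$ and the posterior mean, in posterior standard deviations, is
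$$
\frac{B-\kappa u}{\sqrt{1+\kappa^2}}=\frac{B^2-t_\alpha u}{\sqrt{B^2+t_\alpha^2}}.
$$
It exceeds $\sqrt{B^2+t_\alpha^2}$ exactly when $u<-t_\alpha$, an event of probability $\alpha$. ∎

### B.2 Proof of Theorem 2

The variables $W=(f_0,U)$ and $W'=(f',-\xi)$ are i.i.d. Let $K(w,w';\cdot)$ be the law of $e(w-w')$. This kernel is antisymmetric. By (8), $K_W$ is the law of $f-f_0$ under $Q$. Parts (i) and (ii) follow from Lemma 8, (5) and (6).

For (iii), let $\delta=\ell(f^*-f_0)$ and $c(W)=\mathbb E(\delta\mid W)$. Antisymmetry gives $\mathbb E(\delta\mid W')=-c(W')$ and $\mathbb Ec(W)=0$. Hence
$$
0\le\mathbb E\big(\delta-c(W)+c(W')\big)^2=\mathbb E\delta^2-2\,\mathbb Ec(W)^2 .
$$
The claim follows because $\mathbb E\delta^2=\mathbb Ec(W)^2+\mathbb E\operatorname{Var}_Q\ell$.

For sharpness, take $\mathcal X=\{0,1,\dots,N\}$, $n=1$, $x_1=0$ and $\lambda=0$. Let $\Pi$ be uniform on the functions $2^i\mathbf 1_{\{0\}}$ for $1\le i\le N$. If the truth has index $i$ and the anchor has index $j\ne i$, the label $2^i-2^j$ determines $(i,j)$. So a symmetric learner can make $f^*-f_0$ equal to $a_{ij}$ on $\{1,\dots,N\}$, for any array of functions with $a_{ij}=-a_{ji}$.

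*The constant 2.* Let $\ell(f)=f(1)$, and let $a_{ij}(1)=\pm1$ for $i\ne j$. Arrange the first $2k+1$ indices on a cycle. For $i$ on the cycle, put $a_{ij}(1)=1$ exactly when $j$ is one of the next $k$ indices on it. Complete the array antisymmetrically. For each $i$ on the cycle, $Q(\ell(f)<\ell(f_0))=1-(k+1)/N$. With $\alpha=(k+1)/N$, the failure probability is thus at least $2\alpha-1/N$.

*The constant 3.* Use the maximum seminorm on $\{1,\dots,N\}$, and let $a_{ij}=2(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$. The ball of radius $1$ around $c=4\cdot\mathbf 1_{\{i\}}-1$ has $Q$-mass $1-1/N$, while $\|c-f_0\|=3$. For $N\ge1/\alpha$, any constant below 3 fails with probability one. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 3

Put $V=X^\top LX$. The quasi-posterior of $\theta$ is normal, with mean $(\theta_0+1)V/(1+V)$ and variance $1/(1+V)$. It suffices to show that $V\to\infty$ in probability.

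Since $0\preceq L\preceq I$,
$$
\mathbb E(V\mid Z)=\operatorname{tr}L,\qquad \operatorname{Var}(V\mid Z)=2\sum_{i\ne j}L_{ij}^2\le2\operatorname{tr}L .
$$
Moreover $\operatorname{tr}L=\sum_j\hat\mu_j/(\hat\mu_j+\nu/n)$, where $\hat\mu_j$ are the ordered eigenvalues of $K_{zz}/n$. By the law of large numbers in Hilbert–Schmidt norm, each $\hat\mu_j$ converges almost surely to the $j$-th population eigenvalue, which is positive. So $\operatorname{tr}L\to\infty$, and Chebyshev's inequality finishes the proof. ∎

### C.2 Proof of Theorem 4

We condition on $Z$ and the learner. For $h\in\mathcal F$, $r\in\mathbb R^n$ and Borel $V\subset\mathcal F$, define
$$
\Gamma(h,r;V)=\mathbb P\big(\mathcal A(\operatorname{rd}(r))-h\in V\big).
$$
This function does not depend on $X$, because the learner does not see $X$. It has three properties.

**(P1)** $\Gamma(-h,-r;V)=\Gamma(h,r;-V)$. This follows from Assumption 1 and the symmetry of rounding.

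**(P2)** If $r$ is random with independent coordinates in $[-s,s]$, then $\mathbb E\,\Gamma(h,r;V)=\Gamma(h,\mathbb Er;V)$. Indeed, on this cube $\Gamma$ is affine in each coordinate of $r$.

**(P3)** If $r,r'\in[-3M,3M]^n$, then $\Gamma(h,r;V)\ge T_{-2\|r-r'\|_2/s}\big(\Gamma(h,r';V)\big)$.

To prove (P3), realize the rounding as
$$
\operatorname{rd}(r)_i=s\cdot\operatorname{sign}\Big(\zeta_i+\Phi^{-1}\Big(\frac12+\frac{r_i}{2s}\Big)\Big),\qquad\zeta\sim\mathcal N(0,I).
$$
The argument of $\Phi^{-1}$ lies in $[1/5,4/5]$, where $\Phi^{-1}$ is 4-Lipschitz. Passing from $r'$ to $r$ therefore shifts $\zeta$ by a vector of norm at most $2\|r-r'\|_2/s$. Now apply Lemma 7.

Let $\Pi_M$ be $\Pi$ conditioned on $\{\|h\|_\infty\le M\}$. This is a symmetric measure. Let $W=(X,U)$, with law $\sigma$. For $w=(X,U)$, define the reference law
$$
\tilde Q_w(V)=\int\Gamma\big(h,\ U-m+h(X);\ V\big)\,\Pi_M(dh).
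$$

**Step 1: comparison with the reference law.** We claim that for every data set and every Borel $V$,
$$
Q(f-f_0\in V)\ge T_{-B}\big(\pi_M\tilde Q_W(V)\big). \tag{12}
$$
Put $\psi(h)=\Gamma(h,U+h(X);V)$. Since $Y-f'(X)=U+(f_0-f')(X)$, the symmetry of $\Pi$ and Lemma 7 give
$$
Q(f-f_0\in V)=\int\psi(f_0+h)\,\Pi(dh)\ge T_{-\|f_0\|_{\mathcal H}}\Big(\int\psi\,d\Pi\Big).
$$
Let $\Delta=2\|m\|_2/s$. If $\|h\|_\infty\le M$, both $U+h(X)$ and $U-m+h(X)$ lie in $[-3M,3M]^n$. By (P3) and $T_{-\Delta}(0)=0$, every $h$ satisfies
$$
\psi(h)\ge T_{-\Delta}\Big(\mathbf 1\{\|h\|_\infty\le M\}\,\Gamma(h,U-m+h(X);V)\Big).
$$
As $T_{-\Delta}$ is convex, Jensen's inequality gives $\int\psi\,d\Pi\ge T_{-\Delta}(\pi_M\tilde Q_W(V))$. Assumption 3 (iii) now yields (12).

**Step 2: the ghost sample.** For $w=(X,U)$ and $w'=(X',U')$, define
$$
r(w,w',h)=U-U'+h(X)+h(X')-(Eh)(Z),
$$
$$
K(w,w';V)=\int\Gamma\big(h,\ r(w,w',h);\ V\big)\,\Pi_M(dh).
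$$
Each coordinate of $r(w,w',h)$ is a sum of five terms bounded by $M$, so it lies in $[-s,s]$.

Fix $w$ and $h$, and draw $w'\sim\sigma$. By Assumption 3 (i), the coordinates of $r(w,w',h)$ are independent. Their mean is $U-m+h(X)$, whatever the dependence between $x_i'$ and $u_i'$. By (P2) and Fubini's theorem,
$$
\int K(w,w';V)\,\sigma(dw')=\tilde Q_w(V).
$$

Next, $r(w',w,-h)=-r(w,w',h)$. The symmetry of $\Pi_M$ and (P1) give
$$
K(w',w;V)=\int\Gamma\big(-h,-r(w,w',h);V\big)\,\Pi_M(dh)=K(w,w';-V).
$$
So Lemma 8 applies, with $K_w=\tilde Q_w$.

**Step 3: conclusion.** Suppose that $Q(f-f_0\in V)\ge\gamma$ for some $V$, which may depend on the data. Applying (12) to $V^c$ gives
$$
\pi_M\tilde Q_W(V^c)\le T_B(1-\gamma)=\Phi(-t_{\pi_M\alpha})=\pi_M\alpha .
$$
Hence $\tilde Q_W(V)\ge1-\alpha$. Part (i) follows from (5) and Lemma 8 (a). Part (ii) follows from (6) and Lemma 8 (b). ∎

### C.3 Proof of Corollary 5

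(i) Given the data, $Q(\Psi(f)<q_\gamma(\Psi))\le\gamma$. So $\max_j\Psi(f_j^*)<q_\gamma(\Psi)$ with probability at most $\gamma^J$. The same holds for the functional $\|\cdot-\hat f\|$. Combine these bounds with Theorem 4.

(ii) Assumption 3 holds on each fold. Apply (12) with $V=S_\Psi^c$, then Jensen's inequality, then Lemma 8 (a). This gives
$$
\mathbb P\big(\Psi(f_j^*)\ge\Psi(f_0)\big)\ge T_{-B}(\pi_M/2)=1-\gamma(1/2).
$$
Given $Z$ and the learner, the members are independent, so the failure probabilities multiply. ∎

### C.4 Proof of Proposition 6

(i) Let $h=f_0-f'$ and $\Omega=\{\|h\|_\infty\le4M\}$. On $\Omega$, the vector $U+h(X)$ lies in $[-s,s]^n$. Given $Z$ and $h$, its coordinates are independent with mean $(Eh)(Z)$. By (P2),
$$
\mathbb E\big[\|f^*-f_0\|^2\mathbf 1_\Omega\big]=\mathcal R^2 .
$$
Let $\rho=q_\gamma(\|\cdot-f_0\|)$. Given the data, the event $\|f^*-f_0\|\ge\rho$ has probability at least $1-\gamma$, and $\Omega^c$ has probability at most $(1-\gamma)/2$. Hence $\mathcal R^2\ge\frac{1-\gamma}2\,\mathbb E\rho^2$.

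(ii) Let $\eta=(I+nE^*E)^{-1}k_\ell$ and $g=nE\eta$. Then
$$
k_\ell-E^*g=\eta,\qquad \omega_n^2=\|\eta\|_{\mathcal H}^2+\|g\|_{L_2}^2/n .
$$
Take the linear learner
$$
\mathcal A(r)=\frac{k_\ell}{\|k_\ell\|_{\mathcal H}^2}\cdot\frac1n\sum_{i=1}^n g(z_i)r_i .
$$
For a fixed $h$, the variance of $\ell(\mathcal A)$ is at most $s^2\|g\|_{L_2}^2/n$. Its bias is $\mathbb E[g(z)h(x)]-\ell(h)$, a continuous linear functional of $h$ with representer $-\eta$. Under $h=f_0-f'$, this functional has mean square at most $(1+B^2)\|\eta\|_{\mathcal H}^2$. Adding the two bounds proves the claim.

(iii) Let $f_1=\epsilon\eta/\omega_n$ for a small $\epsilon>0$. Then
$$
\|f_1\|_{\mathcal H}^2+n\|Ef_1\|_{L_2}^2=\epsilon^2,\qquad \ell(f_1)=\epsilon\omega_n .
$$
Since $\mathcal H$ embeds continuously into $\mathcal F$, we may choose $\epsilon\le B$, depending only on $B,M,\Pi$, so that $\|f_1\|_\infty\le M/2$.

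For $f\in\{0,f_1\}$, let $y\in\{-M/2,M/2\}$ have conditional mean $(Ef)(z)$ given $(x,z)$. Both models satisfy (1) and Assumption 3. The $\chi^2$ divergence of the second sample law from the first is
$$
\big(1+4\|Ef_1\|_{L_2}^2/M^2\big)^n-1\le e^{4\epsilon^2/M^2}-1 .
$$
Decreasing $\epsilon$ if necessary, their total variation distance is at most $(1-2\beta)/2$. Under $f=0$, the interval then contains both $0$ and $\epsilon\omega_n$ with probability at least $(1-2\beta)/2$. ∎

## References

- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
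- Bardsley, J. M., Solonen, A., Haario, H. and Laine, M. (2014). Randomize-then-optimize. *SIAM J. Sci. Comput.* 36.
- Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* 9.
- Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Rev. Econ. Stud.* 92.
- Ciosek, K., Fortuin, V., Tomioka, R., Hofmann, K. and Turner, R. (2020). Conservative uncertainty estimation by fitting prior networks. *ICLR*.
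- Cohen, J., Rosenfeld, E. and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Hartford, J., Lewis, G., Leyton-Brown, K. and Taddy, M. (2017). Deep IV. *ICML*.
- He, B., Lakshminarayanan, B. and Teh, Y. W. (2020). Bayesian deep ensembles via the neural tangent kernel. *NeurIPS*.
- Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.
- Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.
- Lob, M., Singh, R. and Vijaykumar, S. (2025). Uniform inference for kernel instrumental variable regression. arXiv:2511.21603.
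- Osband, I., Aslanides, J. and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Pearce, T., Leibfried, F., Brintrup, A., Zaki, M. and Neely, A. (2020). Uncertainty in neural networks: approximately Bayesian ensembling. arXiv:1810.05546.
- Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica* 80.
- Singh, R., Sahani, M. and Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A. and Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
- Wang, Z. and Holmes, C. (2024). On uncertainty quantification for near-Bayes optimal algorithms. arXiv:2403.19381.
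- Wang, Z., Zhou, Y., Ren, T. and Zhu, J. (2021). Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750.
- Xu, L., Chen, Y., Srinivasan, S., de Freitas, N., Doucet, A. and Gretton, A. (2021). Learning deep features in instrumental variable regression. *ICLR*.
- Zanger, M. A., Wu, Y., Van der Vaart, P. R., Böhmer, W. and Spaan, M. T. J. (2026). On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964.
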